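# The Limits of Periodic Preconditioning in Off-Policy Reinforcement Learning: Divergence at Every Period and Stability at Period $d^2+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear function approximation, Temporal Difference learning (TD), Fitted Q-Iteration (FQI) and Partial Fitted Q-Iteration (PFQI) are one iteration run with three different preconditioners. None of these preconditioners depends on the transition dynamics, and each can diverge off-policy. We ask whether cycling through several such preconditioners can succeed where every single one fails. With $d\ge2$ features it cannot. Every periodic schedule, of any length and with arbitrary matrices, fails on an open set of problems that have a unique fixed point. This holds at every level of distribution shift above the classical threshold for FQI. If a scalar learning rate may be reduced to suit the problem, cycles that work on all problems exist, and the shortest has period exactly $d^2+1$. We give it in closed form, and show that every such cycle must reproduce the transposed system matrix at second order. Periodicity is the obstruction: one deterministic aperiodic schedule, with a constant learning rate, converges linearly whenever a fixed point exists.

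## 1 Introduction

In off-policy policy evaluation, TD can diverge [1, 21], and so can FQI and the target-network method PFQI [9]. Wu, Greenwald and Parr [23] showed that, with linear features, all three have the form
$$\theta_{k}=\theta_{k-1}+M(b-A\theta_{k-1}),$$
where $A\theta=b$ is the LSTD system. Only the preconditioner $M$ differs. They also gave problems on which TD converges and FQI diverges, and problems on which the reverse happens.

Because these methods share their fixed points, their steps can be interleaved freely. Their preconditioners are also *transition-blind*: they are computed from the features and the sampling distribution alone. This suggests a question. **Is there a cycle of transition-blind preconditioners that converges on every problem, and how long must it be?**

We answer this question both for a fixed and for a tunable learning rate. Section 3 locates the level of distribution shift at which one preconditioner stops being enough. Section 4 treats a tunable rate. We determine the structure of the cycles that work, and prove that the minimal period is $d^2+1$. Section 5 proves that with a fixed rate no cycle works, whatever its period. The proof rests on a topological obstruction that appears exactly when $d\ge 2$. Section 6 shows that an aperiodic schedule avoids it. All proofs are in the appendices.

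**Related work.** Conditions under which target networks stabilize learning are given in [3, 9, 10, 23], and [25] shows that the arrangement of the inner steps affects stability. These results concern particular preconditioners, whereas our negative results cover all matrices and all periods. Gradient TD [19, 20] and preconditioned TD [24] use transition data to form their preconditioners.

Several ideas in our constructions come from other fields. Shugart and Altschuler [17] use cancelling positive and negative steps to obtain a convergent second-order drift on saddle-point problems, exploiting their block structure. Lorenz, Schneppe and Tondji [11] estimate $A^\top r$ without bias from forward products, and Section 6 adapts that idea. Feiling, Belabbas and Ebenbauer [8] design periodic sequences for derivative-free optimization. They bound the period below by one plus the rank of a *prescribed* second-order term. Our final counting step is of the same kind, but we first have to show that convergence forces the second-order term.

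For general transpose-free solvers, which may adapt and use memory, $d$ matrix-vector products are necessary and sufficient [7]. Unmixing sets [13] contain a stabilizing preconditioner for each $A$, which must then be selected using feedback. Multi-block ADMM shows a gap between cyclic and random order for one particular algorithm [4, 18]. To our knowledge, neither an impossibility theorem for all periodic preconditioning nor the minimal period was previously known.

## 2 Preliminaries

There are finitely many state-action pairs $s$, with feature vectors $\phi(s)\in\mathbb R^d$ forming the rows of $\Phi$. The sampling distribution is $\mu>0$, with $\mathbf D=\operatorname{diag}(\mu)$, and the discount is $0<\gamma<1$. A *problem* consists of a stochastic matrix $\mathbf P$ and a reward vector $R$. Every such pair comes from an MDP with one action. The *target linear system* is $A\theta=b$, where
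$$A=\Sigma_{cov}-\gamma\Sigma_{cr},\qquad \Sigma_{cov}=\Phi^\top\mathbf D\Phi,\qquad \Sigma_{cr}=\Phi^\top\mathbf D\mathbf P\Phi,\qquad b=\Phi^\top\mathbf DR .$$
A problem is *consistent* if this system has a solution, and *nonsingular* if $A$ is invertible.

We write $\rho$ for the spectral radius, $\mathrm H$ for the conjugate transpose, and $E_{ij}=e_ie_j^\top$. A matrix is *nonnegative stable* if all its eigenvalues have nonnegative real part. A real matrix $U$, not necessarily symmetric, is *positive definite* if $x^\top Ux>0$ for all real $x\neq0$. Its *angle* is then
$$\omega(U)=\max_{0\ne z\in\mathbb C^d}|\arg z^{\mathrm H}Uz|<\pi/2 .$$

### 2.1 Algorithms as schedules

As in [23], we study expected updates. A *schedule* is a sequence of real $d\times d$ matrices $M_1,M_2,\dots$, which may be singular or indefinite. It defines the iteration
$$\theta_k=\theta_{k-1}+M_k(b-A\theta_{k-1}).\tag{1}$$
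TD uses $M=\alpha I$ and FQI uses $M=\Sigma_{cov}^{-1}$. One target period of PFQI, with inner learning rates $\alpha_1,\dots,\alpha_t$, is a step with $M=\sum_l\alpha_l\prod_{l'>l}(I-\alpha_{l'}\Sigma_{cov})$. A *cycle* of period $p$ repeats $M_1,\dots,M_p$ forever.

**Definition 2.1.** A schedule *solves* a problem if, from every $\theta_0$, the iterates converge to a solution of $A\theta=b$. It is *stable* on the problem if the scaled schedule $(\alpha M_k)$ solves it for all sufficiently small $\alpha>0$.

For TD this agrees with the notion of stability in [23], where the successful learning rates are shown to form an interval $(0,\epsilon)$.

**A cycle as one preconditioned step.** One pass through a cycle maps $\theta$ to $\theta+N(A)(b-A\theta)$, where
$$N(A)=\sum_{k=1}^pM_k(I-AM_{k-1})\cdots(I-AM_1)=\sum_{k=1}^pM_k+L(A)+O(\|A\|^2),\tag{2}$$
$$L(A)=-\sum_{k>k'}M_kAM_{k'} .$$
The iteration matrix is $H(A)=I-N(A)A$. The cycle solves a nonsingular problem if and only if $\rho(H(A))<1$. Scaling the cycle by $\alpha$ replaces $H(A)$ by $H(\alpha A)$.

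Call a cycle *degenerate* if its matrices have a common nonzero right null vector $x$ or left null vector $y$. Then $H(A)$ fixes $A^{-1}x$, or $y^\top H(A)=y^\top$. So a degenerate cycle solves no nonsingular problem.

## 3 Distribution shift and rich families

A *family* consists of fixed $(\Phi,\mu,\gamma)$, a set of transition matrices, and all rewards. A transition-blind schedule may depend on the family in any way, but it must be the same for all problems in the family. Our main example is $\mathcal F_C$, which contains every $\mathbf P$ with $\mu\mathbf P\le C\mu$ entrywise. Thus $C=1$ is the on-policy setting, and $C=\infty$ imposes no restriction.

**Condition 3.1 (Richness).** The matrices $A$ of the family include a neighborhood of the zero matrix.

Proposition 3.2 shows that richness appears as soon as the standard guarantee for FQI ends, and that it also holds for random features. Part (1) is the familiar low-distribution-shift argument (see, e.g., [15]).

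**Proposition 3.2.** Fix $d$ and $\gamma$.

1. If $\gamma^2C\le1$ and $\Phi$ has full column rank, FQI solves every problem in $\mathcal F_C$.
2. If $\gamma^2C>1$, there are $\Phi$ and $\mu$ for which $\mathcal F_C$ is rich. The covariance $\Sigma_{cov}$ can be any prescribed symmetric positive definite matrix.
3. Let the features be the first $h$ terms of an i.i.d. standard Gaussian sequence in $\mathbb R^d$, and let $\mu$ be uniform. Almost surely, $\mathcal F_\infty$ is rich for all large $h$.

## 4 The stability of periodic schedules

In a rich family, every nonsingular matrix occurs up to a positive factor. A cycle that is stable on all nonsingular problems of such a family is therefore nondegenerate and satisfies the following weak condition.

**Condition 4.1.** For every nonsingular $A\in\mathbb R^{d\times d}$, there are arbitrarily small $\alpha>0$ with $\rho(H(\alpha A))\le1$.

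Theorem 4.2 shows that this condition determines what the cycle does to leading order. Although (1) never applies $A^\top$, the cycle has to reproduce it.

**Theorem 4.2.** Let $d\ge2$. A nondegenerate cycle satisfying Condition 4.1 has the following properties.

1. $\sum_kM_k=0$.
2. $L(A)=UA^\top V$ for all $A$, where $U$ and $V$ are positive definite and $\omega(U)+\omega(V)\le\pi/2$.
3. The matrices $M_1,\dots,M_p$ span $\mathbb R^{d\times d}$.

By (3), no cycle of symmetric or diagonal preconditioners is stable on all nonsingular problems, even with negative steps. Properties (1) and (2) are also sufficient, apart from the boundary case of the angle condition.

**Proposition 4.3.** Suppose $\sum_kM_k=0$ and $L(A)=UA^\top V$, with $U,V$ positive definite and $\omega(U)+\omega(V)<\pi/2$. Then the cycle is stable on every consistent problem.

This needs none of linearly independent features, rank invariance, or the index condition of [23].

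### 4.1 The shortest stable cycle

Matrices that span $\mathbb R^{d\times d}$ and sum to zero number at least $d^2+1$. To attain this bound, we give each of $d^2$ matrix directions its own nonzero frequency modulo $p=d^2+1$. For $1\le j,l\le d$, put
$$f_j=\tfrac{1+\mathrm i}{2}e_j+\tfrac{1-\mathrm i}{2}e_{d+1-j},\qquad F_{j+d(l-1)}=f_jf_l^{\mathrm H},$$
and define
$$M_k=\sum_{n=1}^{d^2}\sqrt{\tfrac2p\sin\tfrac{\pi n}{p}}\;e^{2\pi\mathrm i nk/p}\,F_n,\qquad k=1,\dots,p.\tag{3}$$

**Theorem 4.4 (minimal period).** Let $d\ge1$. The matrices (3) are real, and their cycle is stable on every consistent problem with $d$ features. No cycle of period at most $d^2$ is stable on all nonsingular problems of a rich family.

The cycle (3) depends only on $d$. For $d=2$, identify $\mathbb R^2$ with $\mathbb C$ and let $\zeta=e^{2\pi\mathrm i/5}$. Up to scale and the choice of identification, the five preconditioners are
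$$z\mapsto\sqrt{\sin(\pi/5)}\,\zeta^kz+\sqrt{\sin(2\pi/5)}\,\zeta^{3k}\bar z .$$

**Gradient cycles are longer.** If $U$ and $V$ are symmetric, one pass is, to leading order, a preconditioned gradient step on $(b-A\theta)^\top V(b-A\theta)$, as in gradient TD. This restriction nearly doubles the period.

**Proposition 4.5.** The shortest cycle with $\sum_kM_k=0$ and $L(A)=UA^\top V$ for some symmetric positive definite $U,V$ has period exactly $2d^2$.

## 5 The convergence of periodic schedules

Stability allows the learning rate to depend on the problem. One might expect a bound on $\|A\|$ to be enough to choose it. This is true for the transition-dependent preconditioner $\alpha A^\top$. It is also true for a single feature, where the cycle $(\alpha,-\alpha)$ has $H(A)=1-\alpha^2A^2$. Theorem 5.1 shows that it is false for every cycle once there are two features.

**Theorem 5.1 (no cycle solves every problem).** Let $d\ge2$. For every nondegenerate cycle, every neighborhood of $0$ contains a nonempty open set of nonsingular matrices $A$ with $\rho(H(A))>1$. Consequently, no cycle solves all nonsingular problems of a rich family.

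On these problems the iterates diverge exponentially from almost every initial point. The theorem places no restriction on the period or on the size of the steps. With Proposition 3.2, it gives an exact threshold.

**Corollary 5.2.** Fix $d\ge2$, $\gamma$ and $C\ge1$. The following are equivalent.

1. For every $\mu$ and every full column rank $\Phi$, some cycle solves all nonsingular problems in $\mathcal F_C$.
2. For every such $\mu$ and $\Phi$, FQI solves all problems in $\mathcal F_C$.
3. $\gamma^2C\le1$.

So no periodic combination of TD, PFQI and FQI has a larger worst-case tolerance for distribution shift than FQI alone. This remains true when the target periods and learning rates are designed with full knowledge of $\Phi,\mu,\gamma$ and $C$.

**Why two features are different.** If $\rho(H(A))\le1$ near $0$, then $N$ must send rank-one matrices to matrices of rank at most one. Together with the transpose in Theorem 4.2, this produces a continuous, nowhere-vanishing function on $\mathbb C^d\setminus\{0\}$ that is homogeneous of degree two. For $d=1$, the function $x^2$ is an example. For $d\ge2$, none exists.

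## 6 The convergence of aperiodic schedules

Call a sequence over a finite alphabet *normal* if, for every $\ell$, all words of length $\ell$ have the same limiting frequency among its consecutive disjoint blocks of length $\ell$. Almost every uniformly random sequence is normal, and explicit examples are classical [2, 6, 14].

**Theorem 6.1.** Let $(i_n,j_n)_{n\ge1}$ be a normal sequence over $\{1,\dots,d\}^2$, and set
$$M_{2n-1}=\alpha E_{i_nj_n},\qquad M_{2n}=-\alpha E_{i_nj_n},$$
with $\alpha>0$. This schedule solves, at a linear rate, every consistent problem with $\alpha\|A\|_2\le1$.

Since $\|A\|_2\le(1+\gamma)\max_s\|\phi(s)\|^2$, the learning rate can be chosen from the features alone. Thus, on a rich family with $d\ge2$, the same finitely many steps succeed in a normal order and fail in every periodic order.

## 7 Discussion

For $d\ge2$ and $\gamma^2C>1$, the worst-case picture has three parts. No cycle works with a fixed learning rate. The shortest cycle that works with a tuned rate has period $d^2+1$. An aperiodic schedule needs no tuning.

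These results concern expected iterations of the form (1), which carry no extra state between steps. We make no claim about sample efficiency. Theorem 5.1 needs problems arbitrarily close to singular, because on any compact set of nonsingular matrices the cycle (3) works with a single small learning rate. The period bound concerns one scalar learning rate tending to zero, and other kinds of tuning might allow shorter cycles. Finally, features whose span contains a constant function never give a rich family, and we leave that case open.

## A Distribution shift and rich families

### A.1 Proof of Proposition 3.2

*Part 1.* By Jensen's inequality, $\|\mathbf Pv\|_\mu^2\le\sum_s(\mu\mathbf P)(s)|v(s)|^2\le C\|v\|_\mu^2$. On value functions, FQI has iteration matrix $\gamma\Pi_\mu\mathbf P$, where $\Pi_\mu$ is the $\mu$-orthogonal projector onto $\operatorname{Col}(\Phi)$.

Suppose $\gamma\Pi_\mu\mathbf Pv=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. Then equality holds throughout
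$$\|v\|_\mu\le\|\gamma\Pi_\mu\mathbf Pv\|_\mu\le\|\gamma\mathbf Pv\|_\mu\le\|v\|_\mu .$$
Hence $\gamma\mathbf Pv=\lambda v$, contradicting $\rho(\gamma\mathbf P)<1$. So $\rho(I-\Sigma_{cov}^{-1}A)<1$.

*Part 2.* We may assume $C$ is finite. Choose $n$ with $\beta:=\gamma\sqrt C\,(n-1)/n>1$. Take an absorbing state $o$ with $\phi(o)=0$, and states $(t,\sigma,j)$ for $1\le t\le n$, $\sigma=\pm1$ and $1\le j\le d$. Set
$$\phi(t,\sigma,j)=\sigma C^{t/2}e_j,\qquad \mu(t,\sigma,j)=\eta C^{-t},$$
with $\eta>0$ small enough that the remaining mass $\mu(o)$ is at least $1/C$.

Let $B$ be any $d\times d$ matrix whose absolute row and column sums are at most $1$. For $t<n$, move from $(t,\sigma,j)$ to $(t+1,\sigma\operatorname{sign}B_{jl},l)$ with probability $|B_{jl}|$. Send all remaining probability to $o$.

The mass entering $(t+1,\sigma,l)$ is $\eta C^{-t}\sum_j|B_{jl}|\le C\mu(t+1,\sigma,l)$. The mass entering $o$ is at most $1\le C\mu(o)$. So the problem lies in $\mathcal F_C$. Direct summation gives
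$$\Sigma_{cov}=2n\eta I,\qquad\Sigma_{cr}=2(n-1)\eta\sqrt C\,B,\qquad A=2n\eta(I-\beta B).$$
Every $B$ near $I/\beta$ is allowed, so the family is rich. Replacing $\Phi$ by $\Phi T$, with $T$ invertible, preserves richness and gives any desired covariance.

*Part 3.* Almost surely the Gaussian sequence is dense. The convex hull of its first $h$ terms therefore contains a centered ball of radius $r_h\to\infty$. For any $B$ with $\|B\|_2\le r_h$, we can choose $\mathbf P$ so that the expected next feature from each $s$ is $B\phi(s)/\|\phi(s)\|$. Then
$$A=\Sigma_{cov}-\gamma WB^\top,\qquad W=\frac1h\sum_s\frac{\phi(s)\phi(s)^\top}{\|\phi(s)\|}.$$
By the strong law of large numbers, $\Sigma_{cov}\to I$ and $W\to cI$ with $c>0$. For large $h$, the map $B\mapsto A$ is thus an affine bijection whose zero satisfies $\|B\|_2<r_h$. ∎

## B The stability of periodic schedules

### B.1 Rank-one matrices

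Write $m_k=y^\top M_kx$. Since $(I-xy^\top M_k)x=(1-m_k)x$, equation (2) gives
$$y^\top N(xy^\top)x=\sum_km_k\prod_{k'<k}(1-m_{k'})=1-\prod_k(1-m_k).\tag{4}$$
If $\sum_kM_k=0$, then $\sum_km_k=0$, and so
$$y^\top L(xy^\top)x=-\sum_{k>k'}m_km_{k'}=\tfrac12\sum_km_k^2.\tag{5}$$

**Lemma B.1.** Let $d\ge2$, and let $F:\mathbb R^{d\times d}\to\mathbb R^{d\times d}$ be a polynomial map. Suppose $F(A)A$ is nonnegative stable for all $A$ near $0$, and $y^\top F(xy^\top)x$ is not the zero polynomial. Then $F(xy^\top)=uv^\top$ for some vectors $u,v$ with entries in $\mathbb R[x,y]$.

*Proof.* Put $e(X)=(\operatorname{tr}X)^2-\operatorname{tr}(X^2)$, which is twice the coefficient of $t^{d-2}$ in $\det(tI+X)$. If $X$ is real and nonnegative stable, this determinant is a product of linear and quadratic polynomials with nonnegative coefficients. Hence $e(X)\ge0$. Also $e(X)=0$ whenever $\operatorname{Rank}(X)\le1$. Every sufficiently small $A=xy^\top$ is therefore a local minimizer of $e(F(A)A)$.

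Fix such an $A$ and a direction $B$, and write $F(A+tB)=F_0+tF_1+O(t^2)$. Then
$$F(A+tB)(A+tB)=F_0A+t(F_1A+F_0B)+O(t^2).$$
The derivative of $e$ at $F_0A$ in the direction $F_1A$ vanishes, because $(F_0+tF_1)A$ has rank at most one for all $t$. The first-order condition is therefore
$$\operatorname{tr}(F_0A)\operatorname{tr}(F_0B)=\operatorname{tr}(F_0AF_0B)\quad\text{for all }B.$$
Equivalently, $(y^\top F_0x)F_0=(F_0x)(y^\top F_0)$. This polynomial identity holds on an open set of $(x,y)$, and hence identically. So $F(xy^\top)$ has rank one over the field $\mathbb R(x,y)$.

Let $u$ be a nonzero column divided by the greatest common divisor of its entries. Every column is a rational multiple of $u$. Since the entries of $u$ have no common factor, each multiplier is a polynomial. These multipliers form $v$. ∎

**Lemma B.2.** Assign an integer degree to each variable. Suppose $u,v$ are polynomial vectors, and every entry of $uv^\top\ne0$ is homogeneous of degree $\delta$. Then, for some $\delta'$, the nonzero entries of $u$ are homogeneous of degree $\delta'$, and those of $v$ are homogeneous of degree $\delta-\delta'$.

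*Proof.* When nonzero polynomials are multiplied, their highest degrees add and so do their lowest degrees. Apply this to each nonzero product $u_iv_j$. ∎

### B.2 Proof of Theorem 4.2

*Property 1.* If $\rho(H(\alpha A))\le1$, then $N(\alpha A)A$ is nonnegative stable. Let $\alpha\to0$ along the values given by Condition 4.1. We obtain $\operatorname{tr}\big((\sum_kM_k)A\big)\ge0$ for every nonsingular $A$. Applying this to $\pm A$ and using density gives $\sum_kM_k=0$.

*Property 2.* Now $N(\alpha A)A/\alpha\to L(A)A$. So $L(A)A$ is nonnegative stable for every nonsingular $A$, and by continuity for every $A$. The cycle is nonzero, so (5) is not the zero polynomial. Lemma B.1 gives $L(xy^\top)=uv^\top$, and (5) becomes
$$(y^\top u)(v^\top x)=\tfrac12\sum_k(y^\top M_kx)^2.\tag{6}$$
The entries of $L(xy^\top)$ are bilinear in $(x,y)$. Lemma B.2, applied to the degrees in $x$ and in $y$, leaves four cases, as in the classical theory of rank-one preservers [12].

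- **$u$ is constant.** Choose a real $y\ne0$ orthogonal to $u$. By (6), $y^\top M_k=0$ for all $k$, contradicting nondegeneracy.
- **$v$ is constant.** The same argument gives a common right null vector.
- **$u=Ux$ and $v=V^\top y$.** By (6), every $y$ orthogonal to $Ux$ is orthogonal to $M_kx$. So $M_kx\in\operatorname{span}(Ux)$ for all $x$. Nondegeneracy makes $U$ invertible. Every nonzero vector is then an eigenvector of $U^{-1}M_k$, so $M_k=c_kU$. Hence $L(A)A=\frac12(\sum_kc_k^2)(UA)^2$. This has a negative eigenvalue when $UA$ has eigenvalue $\mathrm i$, a contradiction.
- **$u=Uy$ and $v=V^\top x$.** By linearity, $L(A)=UA^\top V$ for all $A$.

Only the last case remains. There (6) reads $(y^\top Uy)(x^\top Vx)=\frac12\sum_km_k^2$. By nondegeneracy, neither quadratic form vanishes at a nonzero real vector. Both are therefore definite, with the same sign. After replacing $(U,V)$ by $(-U,-V)$ if necessary, both are positive definite.

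For the angle bound, normalize the symmetric part of $U$ to $I$ by a congruence, and put the skew part in real canonical form. This gives $U=S(I+K)S^\top$, where $K$ is skew and block diagonal with leading block $\tan\omega(U)\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Write $V=T^\top(I+K')T$ in the same way. For $A=(ST)^{-1}$,
$$S^{-1}L(A)AS=(I+K)(I+K').$$
This matrix has the eigenvalue $(1+\mathrm i\tan\omega(U))(1+\mathrm i\tan\omega(V))$, whose argument is $\omega(U)+\omega(V)<\pi$. Nonnegative stability forces this argument to be at most $\pi/2$.

*Property 3.* Compare the coefficients of $A_{jn}$ in entry $(i,l)$ of $L(A)=UA^\top V$:
$$-\sum_{k>k'}(M_k)_{ij}(M_{k'})_{nl}=U_{in}V_{jl}.$$
Multiply by $Z_{ij}$ and sum over $i,j$. With the Frobenius inner product, this gives
$$U^\top ZV=-\sum_{k>k'}\langle Z,M_k\rangle M_{k'}\quad\text{for all }Z.\tag{7}$$
If $Z$ is orthogonal to every $M_k$, then $U^\top ZV=0$, so $Z=0$. ∎

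### B.3 Proof of Proposition 4.3

For a consistent problem, the residual $r=b-A\theta$ lies in $\operatorname{Col}(A)$. One pass of the scaled cycle multiplies it by
$$I-\alpha AN(\alpha A)=I-\alpha^2AUA^\top V+O(\alpha^3),$$
and each term preserves $\operatorname{Col}(A)$. We locate the eigenvalues on this subspace by a standard numerical-range argument [5, 22].

Suppose $AUA^\top Vr=\lambda r$, where $r=Az\ne0$ is complex. Put $w=A^\top Vr$. Then $w\ne0$, because $z^{\mathrm H}w=r^{\mathrm H}Vr\ne0$. Multiplying the eigenvalue equation by $(Vr)^{\mathrm H}$ gives
$$w^{\mathrm H}Uw=\lambda\,\overline{r^{\mathrm H}Vr}.$$
Hence $\lambda\neq0$ and $|\arg\lambda|\le\omega(U)+\omega(V)<\pi/2$.

The eigenvalues of one pass on $\operatorname{Col}(A)$ are $1-\alpha^2(\lambda+o(1))$. They lie inside the unit circle for all small $\alpha$. The residuals then decay geometrically, so the steps in (1) are summable and $\theta_k$ converges to a solution. ∎

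### B.4 Proof of Theorem 4.4

*Lower bound.* For $d\ge2$, a cycle that is stable on all nonsingular problems of a rich family satisfies the hypotheses of Theorem 4.2. Its matrices span a space of dimension $d^2$ and sum to zero, so $p\ge d^2+1$. For $d=1$, a cycle of period one fails on one of $\pm A$.

*Construction.* Let $p=d^2+1$ and $\zeta=e^{2\pi\mathrm i/p}$. The $f_j$ form an orthonormal basis of $\mathbb C^d$, with $\bar f_j=f_{d+1-j}$. Replacing $(j,l)$ by $(d+1-j,d+1-l)$ replaces $n=j+d(l-1)$ by $p-n$. Hence $F_{p-n}=\bar F_n$, and each $M_k$ is real. Frequency zero does not occur in (3), so $\sum_kM_k=0$.

For $1\le n,n'\le p-1$,
$$-\sum_{k>k'}\zeta^{nk+n'k'}=-\sum_{k=1}^p\zeta^{nk}\,\frac{\zeta^{n'k}-\zeta^{n'}}{\zeta^{n'}-1}=\begin{cases}p/(1-\zeta^{-n})&\text{if }n+n'=p,\\0&\text{otherwise.}\end{cases}$$
Since $1-\zeta^{-n}=2\sin(\pi n/p)\,e^{-\mathrm i(\pi n/p-\pi/2)}$, it follows that
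$$L(A)=\sum_{n=1}^{d^2}e^{\mathrm i(\pi n/p-\pi/2)}F_nA\bar F_n .$$

Both factors in each summand separate in $j$ and $l$. Put $\psi_j=\frac\pi p\big(j-\frac{d+1}2\big)$. For $n=j+d(l-1)$,
$$\frac{\pi n}p-\frac\pi2=\psi_j+d\psi_l,\qquad F_nA\bar F_n=f_j\,(f_l^{\mathrm H}A\bar f_j)\,f_l^\top=(f_jf_j^{\mathrm H})\,A^\top\,(\bar f_l\bar f_l^{\mathrm H}).$$
The last equality transposes the scalar in parentheses. Therefore $L(A)=UA^\top V$, where
$$U=\sum_je^{\mathrm i\psi_j}f_jf_j^{\mathrm H},\qquad V=\sum_le^{\mathrm id\psi_l}\bar f_l\bar f_l^{\mathrm H}.$$
These matrices are unitary. They are real because $\psi_{d+1-j}=-\psi_j$. Their eigenvalues have arguments of absolute value at most $\frac{\pi(d-1)}{2p}$ and $\frac{\pi d(d-1)}{2p}$, respectively. So they are positive definite, and
$$\omega(U)+\omega(V)=\frac{\pi(d^2-1)}{2p}=\frac\pi2-\frac\pi p .$$
Proposition 4.3 completes the proof. ∎

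### B.5 Proof of Proposition 4.5

Concatenating the pairs $(E_{ij},-E_{ij})$ gives a cycle of period $2d^2$ with $L(A)=\sum_{i,j}E_{ij}AE_{ij}=A^\top$.

For the lower bound, put $s_k=\langle Z,M_1+\dots+M_k\rangle$, so that $s_0=s_p=0$. Define $s'_k$ from $Z'$ in the same way. By (7), the map $Z\mapsto(s_1,\dots,s_{p-1})$ is injective, so its image $\mathcal W$ has dimension $d^2$. Also by (7),
$$\langle U^\top ZV,Z'\rangle=\sum_{k=1}^p(s_{k-1}-s_k)s'_{k-1}.$$
When $U$ and $V$ are symmetric, the left side is symmetric in $(Z,Z')$. So the skew form $\sum_k(s_{k-1}s'_k-s_ks'_{k-1})$ on $\mathbb R^{p-1}$ vanishes on $\mathcal W\times\mathcal W$.

This form is tridiagonal with nonzero off-diagonal entries, so its kernel has dimension at most one. The orthogonal space of $\mathcal W$ under the form therefore has dimension at most $(p-1)-d^2+1$. It contains $\mathcal W$, so $p\ge2d^2$. ∎

## C The convergence of periodic schedules

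### C.1 Proof of Theorem 5.1

The spectral radius is continuous and nonsingular matrices are dense. It therefore suffices to rule out a nondegenerate cycle with $\rho(H(A))\le1$ for all $A$ near $0$. Suppose such a cycle exists. It satisfies Condition 4.1, so all conclusions of Theorem 4.2 hold.

*Step 1: factor the full preconditioner.* The matrix $N(A)A$ is nonnegative stable near $0$, and (4) is not the zero polynomial. Lemma B.1 gives $N(xy^\top)=uv^\top$ with polynomial vectors $u,v$. Put $g(x,y)=v(x,y)^\top x$. By (4),
$$(y^\top u)\,g(x,y)=1-\prod_k(1-y^\top M_kx).\tag{8}$$
This polynomial identity also holds for complex $x,y$.

*Step 2: find the degree of $g$.* Give each $x_i$ degree $1$ and each $y_i$ degree $-1$. The entries of $N(xy^\top)$ have degree $0$. By Lemma B.2, the nonzero entries of $v$ are homogeneous of a common degree $\delta$.

To find $\delta$, let $u^0$ and $v^0$ be the nonzero parts of the vectors $u$ and $v$ of lowest ordinary total degree. By (2) and Theorem 4.2, $u^0(v^0)^\top=L(xy^\top)$. That is,
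$$u^0_iv^0_j=(Uy)_i\,(V^\top x)_j\quad\text{for all }i,j.$$
The linear forms $(Uy)_1$ and $(Uy)_2$ are coprime, so $v_j^0$ divides $(V^\top x)_j$. In the same way, $u_i^0$ divides $(Uy)_i$. Comparing total degrees, $v_j^0$ is a nonzero constant multiple of $(V^\top x)_j$. Thus $\delta=1$, and
$$g(tx,y/t)=t^2g(x,y)\quad\text{for all }t\in\mathbb C\setminus\{0\}.\tag{9}$$

*Step 3: eliminate $y$.* Fix $x\in\mathbb C^d\setminus\{0\}$. For each $k$ with $M_kx\ne0$, consider the affine hyperplane
$$Y_k(x)=\{y\in\mathbb C^d:y^\top M_kx=1\}.$$
On it, the right side of (8) equals $1$, so $g(x,\cdot)$ has no zero. A polynomial without zeros on a complex affine space is constant. Hence $g(x,\cdot)$ is a nonzero constant on each $Y_k(x)$.

The $M_k$ span $\mathbb R^{d\times d}$, so the vectors $M_kx$ span $\mathbb C^d$ over $\mathbb C$. Since $d\ge2$, the hyperplanes are not all parallel. Two nonparallel hyperplanes intersect, and two parallel ones both intersect a third. All the constants therefore agree. Call their common value $c(x)\ne0$.

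The function $c$ is continuous. Indeed, given $x_0\neq0$, choose $k$ and $y_0$ with $y_0^\top M_kx_0\ne0$. Near $x_0$,
$$c(x)=g\big(x,\;y_0/(y_0^\top M_kx)\big).$$
Moreover, $y\in Y_k(x)$ if and only if $y/t\in Y_k(tx)$. So (9) gives $c(tx)=t^2c(x)$.

*Step 4: the obstruction.* Fix $x\ne0$. The loop $\tau\mapsto e^{\mathrm i\tau}x$, for $0\le\tau\le2\pi$, is contractible in $\mathbb C^d\setminus\{0\}$, because this space is simply connected for $d\ge2$ [16]. Its image under $c$ must be contractible in $\mathbb C\setminus\{0\}$. But the image is $\tau\mapsto e^{2\mathrm i\tau}c(x)$, which has winding number $2$. This contradiction proves the first claim.

The second claim follows from Condition 3.1 and the fact that degenerate cycles solve no nonsingular problem. ∎

### C.2 Proof of Corollary 5.2

Statement 3 implies statement 2 by Proposition 3.2(1). Statement 2 implies statement 1 because FQI is a cycle of period one. If statement 3 fails, Proposition 3.2(2) gives a rich family, and Theorem 5.1 shows that statement 1 fails. ∎

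## D The convergence of aperiodic schedules

### D.1 Proof of Theorem 6.1

If $A=0$, then $b=0$ and there is nothing to prove. Otherwise, fix a solution $\theta^\star$, and let $\sigma$ be the smallest positive singular value of $A$. The pair of steps with index $(i,j)$ multiplies $\theta-\theta^\star$ by
$$T_{ij}=(I+\alpha E_{ij}A)(I-\alpha E_{ij}A)=I-\alpha^2A_{ji}E_{ij}A .$$
Let $\Pi$ be the orthogonal projector onto $\operatorname{Row}(A)$. Since $T_{ij}$ fixes $\operatorname{Ker}(A)$ pointwise, $\Pi T_{ij}=\Pi T_{ij}\Pi=:\widetilde T_{ij}$. So the projected error $\Pi(\theta-\theta^\star)$ evolves by the matrices $\widetilde T_{ij}$.

Every row of $\alpha A$ has norm at most $1$. For $z\in\operatorname{Row}(A)$, this gives
$$\frac1{d^2}\sum_{i,j}\|\widetilde T_{ij}z\|^2\le\|z\|^2-\frac{2\alpha^2}{d^2}\|Az\|^2+\frac{\alpha^4}{d^2}\sum_{i,j}A_{ji}^2(Az)_j^2\le q\|z\|^2,$$
where $q=1-\alpha^2\sigma^2/d^2<1$.

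For a word $w$ of length $\ell$, let $\widetilde T_w$ be the corresponding product. Iterate the last bound and sum over an orthonormal basis of $\operatorname{Row}(A)$. This shows that the average of $\|\widetilde T_w\|_F^2$ over all such words is at most $dq^\ell$. Choose $\ell$ with $dq^\ell<1$.

Let $w_1,w_2,\dots$ be the consecutive blocks of length $\ell$ in the normal sequence. By submultiplicativity and the inequality of arithmetic and geometric means,
$$\|\widetilde T_{w_n}\cdots\widetilde T_{w_1}\|_F^2\le\Big(\frac1n\sum_{t=1}^n\|\widetilde T_{w_t}\|_F^2\Big)^n .$$
By normality, the average in parentheses tends to a limit of at most $dq^\ell<1$. The residual therefore decays geometrically at the ends of blocks. Within a block it grows by at most a fixed factor. The steps in (1) thus decay geometrically, and $\theta_k$ converges linearly to a solution. ∎
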